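# The Mini-Batch Stochastic Halpern Algorithm with a Constant Batch Size Finds the Closest Invariant Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a growing batch size, the mini-batch stochastic Halpern algorithm is known to find the fixed point closest to its initial point. This paper determines what it finds with a constant batch size. If the sampled mappings have no invariant probability law, then the iterates tend to infinity in probability. Otherwise, exactly one invariant law has the least mean squared distance to the initial point, and the iterates approach a stationary trajectory with that law in every $L^p$, $p<\infty$. For nonincreasing step sizes $\alpha_k$, the approach is almost sure on all such problems if and only if $\alpha_k\log^2k\to0$. No contraction or averagedness is assumed, and neither is any moment of an invariant law. The main tool is a theorem of independent interest: every ergodic invariant law of finitely many nonexpansive mappings of $\mathbb R^d$, applied in i.i.d. order, has exponential tails.

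## 1 Introduction

### 1.1 Fixed point approximation methods

Let $T$ be a nonexpansive mapping with a fixed point. The Halpern algorithm [9],
$$x_{k+1}=\alpha_kx_0+(1-\alpha_k)T(x_k),$$
is valued because its limit is known in advance. Wittmann [18] proved that, for suitable step sizes, the limit solves
$$\text{minimize } f_0(x):=\tfrac12\|x-x_0\|^2\ \text{ subject to } x\in\mathrm{Fix}(T).\tag{1}$$

### 1.2 Mini-batch stochastic fixed point approximation methods

#### 1.2.1 Stochastic Halpern algorithms

Suppose that $T$ is a mean of nonexpansive mappings $T_1,\dots,T_n$. Iiduka [11] studied the algorithm
$$x_{k+1}=\alpha_kx_0+(1-\alpha_k)S_k(x_k),\qquad S_k:=\frac1{b_k}\sum_{i=1}^{b_k}T_{\xi_{k,i}},\tag{2}$$
where the indices $\xi_{k,i}$ are independent and identically distributed (i.i.d.). His main theorem gives mean-square convergence to the solution of (1) under Wittmann's step size conditions, $1/b_k\le\alpha_k^2$, and $\sum_kb_k^{-1/2}<\infty$.

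Other analyses also make the noise vanish, through growing batches or decaying errors [4, 17], variance reduction [5], or a vanishing gradient step [6]. Yoon and Loizou [19] observed that errors can otherwise accumulate in Halpern's method, and they use a different anchoring mechanism.

#### 1.2.2 Random function iterations

When $b_k=b$ and $\alpha_k=0$, recursion (2) becomes the Markov chain
$$z_{k+1}=S_k(z_k).\tag{3}$$
Hermer, Luke, and Sturm [10] treat the invariant laws of (3) as generalized fixed points. Assuming that one exists, they prove weak convergence of the Cesàro means of the laws of $z_k$. For averaged mappings, they prove weak convergence of the laws themselves [10, Theorems 2.8 and 2.9].

Tail bounds for invariant laws are known under contraction on average [13, 14] and under drift conditions [8]. For example, the Langevin algorithm with a coercive convex potential has exponential tails [1].

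### 1.3 Motivation

Half of the experiments in [11] use a constant batch size, which the theory there does not cover. Moreover, an implementation can enlarge its batch only finitely often. This suggests the following question.

> *When the batch size is constant, does algorithm (2) still solve a closest point problem? If so, which one?*

The natural candidate is to minimize $\int f_0\,d\mu$ over the invariant laws $\mu$ of (3). There are two obstacles. First, it is not clear that any invariant law has a finite moment. Second, the anchor term $\alpha_k(x_0-S_k(x_k))$ is unbounded, so rare long excursions may displace the iterates again and again.

### 1.4 Contribution

#### 1.4.1 Convergence with a constant batch size

Throughout, we assume that
$$1\ge\alpha_0\ge\alpha_1\ge\cdots,\qquad\lim_{k\to\infty}\alpha_k=0,\qquad\sum_{k=0}^\infty\alpha_k=\infty.\tag{4}$$
Under the assumptions of [11] on the mappings, we prove the following for every constant batch size.

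- If (3) has an invariant law, then the candidate problem has a unique solution $\pi^\star$. For the chain (3) started from $\pi^\star$ and driven by the same samples, $x_k-z_k\to0$ in every $L^p$, $p<\infty$. If (3) has no invariant law, then $\|x_k\|\to\infty$ in probability (Theorem 3.1).
- The convergence $x_k-z_k\to0$ is almost sure if $\alpha_k\log^2k\to0$. For every other sequence satisfying (4), almost-sure convergence fails on a one-dimensional example (Theorem 3.2).

Compared with [10], anchoring thus gives convergence of the last iterate without averagedness, convergence of all moments, and a variational description of the limit.

#### 1.4.2 Exponential tails

Both obstacles are overcome by Theorem 2.1, which says that every ergodic invariant law of (3) has an exponential moment. The proof derives a drift condition from the mere existence of the law.

Several of our tools are classical. Averaging over directions at infinity follows Furstenberg's method, as used by Karlsson and Ledrappier [12]. The passage from drift to exponential moments follows Hajek [8]. Viewing stationary trajectories as fixed points is standard for random dynamical systems [2]. Section 3.2 uses the Donsker–Varadhan supermartingale [7] and the occupation measures of stochastic approximation [15].

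### Notation and definitions

We write $t_+:=\max\{t,0\}$ and $[k:K]:=\{k,\dots,K\}$, and we often write $sx$ for $s(x)$. The metric projection onto $C$ is $P_C$. A mapping is *averaged* if it equals $\lambda\mathrm{Id}+(1-\lambda)R$ with $\lambda\in(0,1)$ and $R$ nonexpansive. A *law* is a Borel probability measure, and $\mathbb V[X]:=\mathbb E\|X-\mathbb EX\|^2$.

Let $\mathcal P$ be a Markov operator on a Euclidean space that preserves bounded continuous functions. A law $\mu$ is *invariant* if $\mu\mathcal P=\mu$. It is *ergodic* if it is an extreme point of the set of invariant laws. We use three standard facts [3] and Wittmann's theorem [18, Theorem 2].

- **(F1)** Weak limits of invariant laws are invariant. So are the weak cluster points of $K^{-1}\sum_{k<K}\mu\mathcal P^k$, for any law $\mu$.
- **(F2)** If an invariant law exists, then an ergodic one exists.
- **(F3)** If $\pi$ is ergodic and $g$ is bounded and measurable, then $K^{-1}\sum_{k<K}\mathcal P^kg\to\int g\,d\pi$ holds $\pi$-almost everywhere.
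- **(F4)** Let $\mathcal T$ be a nonexpansive self-mapping of a real Hilbert space with a fixed point. If $\alpha_k\in[0,1]$, $\alpha_k\to0$, $\sum\alpha_k=\infty$, and $\sum|\alpha_{k+1}-\alpha_k|<\infty$, then $X_{k+1}=\alpha_kX_0+(1-\alpha_k)\mathcal TX_k$ converges in norm to $P_{\mathrm{Fix}(\mathcal T)}(X_0)$.

## 2 Stochastic Nonexpansive Fixed Point Problem with a Constant Batch Size

**Problem 2.1.** Let $T_1,\dots,T_n\colon\mathbb R^d\to\mathbb R^d$, let $\xi$ take each value in $[1:n]$ with positive probability, and put $T:=\mathbb E[T_\xi]$. As in [11], assume the following.

- **(A1)** [Nonexpansivity] Each $T_i$ is nonexpansive.
- **(A2)** [Bounded variance] $\mathbb V[T_\xi(x)]\le\sigma^2$ for all $x$.
- **(A3)** [Solvability] $\mathrm{Fix}(T)\neq\emptyset$.

Fix $b\ge1$, and let $S:=b^{-1}\sum_{i=1}^bT_{\xi_i}$, where the $\xi_i$ are independent copies of $\xi$. Let $\mathcal I_b$ be the set of invariant laws of $\mathcal Pg(x):=\mathbb E[g(Sx)]$. Given $x_0\in\mathbb R^d$, the problem is to
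$$\text{minimize } F(\mu):=\int f_0\,d\mu\ \text{ subject to }\mu\in\mathcal I_b.\tag{5}$$

The random mapping $S$ takes its values in a finite set $\mathcal S$ of nonexpansive mappings, each with probability at least some $p_{\min}>0$. Let $S_0,S_1,\dots$ be independent copies of $S$, and put
$$\Phi_0:=\mathrm{Id},\qquad\Phi_k:=S_{k-1}\circ\cdots\circ S_0,\qquad B:=\max_{s\in\mathcal S}\|s(0)\|.$$
Then $\|sx\|\le\|x\|+B$ for $s\in\mathcal S$. For $x^\star\in\mathrm{Fix}(T)$, Assumption (A2) gives
$$\mathbb E\|Sx-x^\star\|^2\le\|Tx-x^\star\|^2+\sigma^2\le\|x-x^\star\|^2+\sigma^2.\tag{6}$$

### 2.1 Discussion of assumptions with examples

The set $\mathcal I_b$ can be empty. Take $T_{1,2}(x)=-x\pm1$ on $\mathbb R$ with equal probabilities. Then $\mathrm{Fix}(T)=\{0\}$, but $(\Phi_{2k}x)_k$ is a nondegenerate random walk, so there is no invariant law.

The following standard drift argument applies to projections and to short gradient steps on smooth convex functions.

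**Proposition 2.1.** *If $T$ is averaged and $\mathrm{Fix}(T)$ is bounded, then $\mathcal I_b\ne\emptyset$.*

*Proof.* We may assume that $T(0)=0$. Write $T=\lambda\mathrm{Id}+(1-\lambda)R$ and $G:=\mathrm{Id}-T$. From $\|Rx\|\le\|x\|$ we get $\|Gx\|^2\le2(1-\lambda)\langle Gx,x\rangle$. Hence $\|Tx\|^2\le\|x\|^2-2\lambda\langle Gx,x\rangle$.

On a sphere $\|x\|=R_0$ that misses $\mathrm{Fix}(T)$, compactness gives $\langle Gx,x\rangle\ge\delta\|x\|$ for some $\delta>0$. Monotonicity of $G$ extends this to $\|x\|\ge R_0$. By (6), for all $x$,
$$\mathbb E\|Sx\|^2\le\|x\|^2-2\lambda\delta(\|x\|-R_0)+\sigma^2.$$
Summing along the chain shows that $K^{-1}\sum_{k<K}\mathbb E\|\Phi_k0\|$ is bounded, so (F1) applies. ∎

The rest of Section 2 uses only (A1) and the finiteness of $\mathcal S$.

### 2.2 Tails of ergodic laws

We begin with consequences of equicontinuity. Parts (i) and (ii) are known; see [10].

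**Lemma 2.1.** *Let $\pi\in\mathcal I_b$ be ergodic with support $M$.*

*(i) $s(M)\subset M$ for every $s\in\mathcal S$.*

*(ii) $\pi$ is the only invariant law carried by $M$.*

*(iii) There is $D<\infty$ such that, for all $y,z\in M$, some finite composition $\phi$ of elements of $\mathcal S$ satisfies $\|\phi y-\phi z\|\le D$.*

*Proof.* By invariance, the closed set $s^{-1}(M)$ has full measure, which gives (i).

For bounded Lipschitz $g$, the functions $K^{-1}\sum_{k<K}\mathcal P^kg$ have a common Lipschitz constant. By (F3), they converge to $\int g\,d\pi$ on a dense subset of $M$, and hence on all of $M$. Integrating against an invariant law carried by $M$ gives (ii).

For (iii), choose a Lipschitz $g$ with values in $[0,1]$, compact support of diameter $D$, and $\int g\,d\pi>1/2$. For $y,z\in M$, some $k$ satisfies $\mathbb E[g(\Phi_ky)+g(\Phi_kz)]>1$. With positive probability, both $\Phi_ky$ and $\Phi_kz$ then lie in the support of $g$. ∎

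The next lemma is the central step.

**Lemma 2.2.** *Let $\pi\in\mathcal I_b$ be ergodic with support $M$. Then there are $m\ge1$ and $R>0$ such that*
$$\mathbb E\|\Phi_mx\|\le\|x\|-1\qquad(x\in M,\ \|x\|\ge R).$$

*Proof.* Put $\Delta_m(x):=\|\Phi_mx\|-\|x\|$ and $A_m:=(1+mB)p_{\min}^{-m}$. We have $\Delta_m(x)\le mB$, and each value of $\Phi_m$ has probability at least $p_{\min}^m$. Therefore
$$\Pr(\Delta_m(x)<-A_m)>0\ \Longrightarrow\ \mathbb E\max\{\Delta_m(x),-A_m\}\le-1.\tag{7}$$

Suppose that the lemma is false. For each $m$, there is then $a_m\in M$ with $\|a_m\|\ge m+mB+A_m$ and $\mathbb E\Delta_m(a_m)>-1$. By (7), $\Delta_m(a_m)\ge-A_m$ almost surely. Thus
$$\|\Phi_ka_m\|\ge\|\Phi_ma_m\|-mB\ge m\qquad(k\in[0:m]).$$

*Step 1: a stationary direction at infinity.* Let $J$ be uniform on $[0:m-1]$ and let $\zeta\sim\pi$, with $J$, $\zeta$, and $(S_k)$ independent. Define
$$u_m:=\Phi_J\zeta,\qquad v_m:=\Phi_Ja_m,\qquad s_m:=S_J,$$
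$$\theta_m:=\frac{v_m}{\|v_m\|},\qquad\theta_m':=\frac{s_mv_m}{\|s_mv_m\|},\qquad c_m:=\|s_mv_m\|-\|v_m\|.$$
Then $u_m\sim\pi$ and $v_m\in M$. The mapping $s_m$ has the law of $S$ and is independent of $(u_m,v_m)$. The pair $(s_mu_m,\theta'_m)$ is obtained from $(u_m,\theta_m)$ by replacing $J$ with $J+1$, so their laws differ by at most $1/m$ in total variation. Finally, $c_m\le B$ and $\mathbb Ec_m=\mathbb E\Delta_m(a_m)/m\ge-1/m$. In particular, $\mathbb E|c_m|\le2B+1$.

The vectors $(u_m,\theta_m,\|v_m\|^{-1},s_m,\theta'_m,c_m)$ are therefore tight. By Skorokhod's representation theorem, we may assume that they converge almost surely along a subsequence to $(u,\theta,0,s,\theta',c)$. The limit has the following properties.

- (a) $s$ has the law of $S$ and is independent of $(u,\theta)$.
- (b) $(su,\theta')$ has the same law as $(u,\theta)$.
- (c) $c\le B$ and, by Fatou's lemma, $\mathbb Ec\ge0$. In particular, $c$ is integrable.
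- (d) $\sup_{y\in M}\langle y,\theta\rangle=\infty$ almost surely, because $\langle v_m,\theta\rangle\to\infty$.

For every $y\in\mathbb R^d$, nonexpansivity gives
$$\|s_mv_m-s_my\|-\|s_mv_m\|+c_m\le\|v_m-y\|-\|v_m\|.$$
Since $\mathcal S$ is finite, $s_m=s$ eventually. Also, $\|w-y\|-\|w\|\to-\langle y,e\rangle$ whenever $\|w\|\to\infty$ and $w/\|w\|\to e$. Hence, almost surely,
$$\langle sy,\theta'\rangle\ge\langle y,\theta\rangle+c\qquad(y\in\mathbb R^d).\tag{8}$$

*Step 2: equality at $y=u$.* By (b), $W:=\langle u,\theta\rangle$ and $W':=\langle su,\theta'\rangle$ have the same law. By (8), $W'-W\ge c$. The variables $P_{[-N,N]}(W')-P_{[-N,N]}(W)$ have mean zero, are at least $\min\{c,0\}$, and tend to $W'-W$ as $N\to\infty$. Fatou's lemma gives $\mathbb E[W'-W]\le0\le\mathbb Ec$. Thus $W'-W=c$ almost surely, and (8) becomes
$$\langle sy-su,\theta'\rangle\ge\langle y-u,\theta\rangle\qquad(y\in\mathbb R^d).\tag{9}$$

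*Step 3: contradiction.* Let $\Gamma$ be the support of the law of $(u,\theta)$. For $t\in\mathcal S$, let $\Gamma_t$ consist of those $(w,e)\in\Gamma$ for which some unit vector $e'$ satisfies
$$(tw,e')\in\Gamma\quad\text{and}\quad\langle ty-tw,e'\rangle\ge\langle y-w,e\rangle\quad(y\in\mathbb R^d).$$
The set $\Gamma_t$ is closed because the unit sphere is compact. It has full measure by (a), (b), and (9). Hence $\Gamma_t=\Gamma$.

By iteration, $\langle y-w,e\rangle\le\|\phi y-\phi w\|$ for all $(w,e)\in\Gamma$, all $y$, and all finite compositions $\phi$. Since $w\in M$, Lemma 2.1(iii) gives $\langle y-w,e\rangle\le D$ for all $y\in M$. This contradicts (d). ∎

**Theorem 2.1.** *Let $S$ be a random mapping whose values are finitely many nonexpansive mappings of $\mathbb R^d$. Let $\pi$ be an ergodic invariant law with support $M$. Then there are $m\ge1$, $\kappa>0$, $\rho\in(0,1)$, and $C_0>0$ such that $V(x):=e^{\kappa\|x\|}$ satisfies*
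$$\mathcal P^mV\le\rho V+C_0\ \text{ on }M,\qquad\int V\,d\pi<\infty.\tag{10}$$

*Proof.* Take $m$ and $R$ from Lemma 2.2. For $x\in M$ with $\|x\|\ge R$, put $Y:=\max\{\Delta_m(x),-A_m\}$, so that $|Y|\le A_m$. Either $Y=\Delta_m(x)$ almost surely or (7) applies. In both cases, $\mathbb EY\le-1$.

Let $\kappa:=1/(2A_m^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb Ee^{\kappa\Delta_m(x)}\le\mathbb Ee^{\kappa Y}\le1-\kappa/2=:\rho.$$
This proves the first assertion with $C_0:=e^{\kappa(R+mB)}$.

By iteration, $\mathcal P^{mj}V\le\rho^jV+C_0/(1-\rho)$ on $M$. Invariance then gives
$$\int\min\{V,N\}\,d\pi\le\int\min\Big\{\rho^jV+\frac{C_0}{1-\rho},\,N\Big\}\,d\pi.$$
Let $j\to\infty$ and then $N\to\infty$. ∎

Ergodicity cannot be omitted, since every law is invariant when $S=\mathrm{Id}$. Example (18) below shows that the decay need not be faster than exponential.

### 2.3 Closest invariant law

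Let $\mathcal Qg(z,y):=\mathbb E[g(Sz,Sy)]$ be the Markov operator of two trajectories driven by the same samples. Any $\mu,\mu'\in\mathcal I_b$ have a $\mathcal Q$-invariant coupling. Indeed, the laws $(\mu\otimes\mu')\mathcal Q^k$ have fixed marginals, so they are tight and (F1) applies.

Suppose that $(z,y)$ has a $\mathcal Q$-invariant law and is independent of $S$. Then $\|Sz-Sy\|\le\|z-y\|$, and the two sides have the same law. Hence
$$\|Sz-Sy\|=\|z-y\|\quad\text{almost surely}.\tag{11}$$

**Proposition 2.2.** *If $\mathcal I_b\neq\emptyset$, then (5) has a unique solution $\pi^\star$. This law is ergodic and satisfies (10). Moreover,*
$$\int\langle x_0-z,y-z\rangle\,d\gamma(z,y)\le0\tag{12}$$
*for every $\mathcal Q$-invariant law $\gamma$ with first marginal $\pi^\star$ and $\int\|y-z\|^2d\gamma<\infty$.*

*Proof.* The infimum in (5) is finite by (F2) and Theorem 2.1. A minimizing sequence is tight, so (F1) and lower semicontinuity give a minimizer $\pi^\star$.

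Let $(z,y)\sim\gamma$ be independent of $S$, and put $w_t:=(1-t)z+ty$ for $t\in[0,1]$. The distances from $Sw_t$ to $Sz$ and $Sy$ are at most $t\|y-z\|$ and $(1-t)\|y-z\|$, respectively. By (11), this forces $Sw_t=(1-t)Sz+tSy$. The law of $w_t$ is therefore invariant, and
$$0\le\mathbb Ef_0(w_t)-F(\pi^\star)=-t\,\mathbb E\langle x_0-z,y-z\rangle+\frac{t^2}2\mathbb E\|y-z\|^2.$$
Dividing by $t$ and letting $t\downarrow0$ proves (12). Taking $t=1$ then gives $\mathbb Ef_0(y)\ge F(\pi^\star)+\frac12\mathbb E\|y-z\|^2$. Applied to an invariant coupling of two minimizers, this proves uniqueness.

The unique minimizer of the affine functional $F$ is an extreme point of $\mathcal I_b$. Thus $\pi^\star$ is ergodic, and Theorem 2.1 applies. ∎

## 3 Mini-Batch Stochastic Halpern Algorithm with a Constant Batch Size

> **Algorithm 1**
>
> **Require:** $x_0\in\mathbb R^d$, a batch size $b$, and step sizes satisfying (4).
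>
> **For** $k=0,1,\dots$:
> 1. Draw new independent copies $\xi_{k,1},\dots,\xi_{k,b}$ of $\xi$.
> 2. Set $S_k:=b^{-1}\sum_{i=1}^bT_{\xi_{k,i}}$.
> 3. Set $x_{k+1}:=\alpha_kx_0+(1-\alpha_k)S_kx_k$.

When $\mathcal I_b\ne\emptyset$, let $z_0\sim\pi^\star$ be independent of $(S_k)$, and define the stationary trajectory $z_{k+1}:=S_kz_k$. Put $r_k:=\|x_k-z_k\|$. Then
$$x_{k+1}-z_{k+1}=(1-\alpha_k)(S_kx_k-S_kz_k)+\alpha_k(x_0-z_{k+1}),\tag{13}$$
and hence
$$r_{k+1}\le(1-\alpha_k)r_k+\alpha_k\|x_0-z_{k+1}\|.\tag{14}$$

### 3.1 Convergence

We first rewrite Algorithm 1 as a deterministic Halpern iteration. Extend $(z_k,S_k)$ to a stationary sequence indexed by $k\in\mathbb Z$, realized on its path space with the shift $\vartheta$. If $\mathcal I_b=\emptyset$, omit the $z_k$.

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^d$-valued random variables that are measurable with respect to $(z_j,S_{j-1})_{j\le0}$. Define
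$$\mathcal TX:=S_{-1}(X\circ\vartheta^{-1}),\qquad X_0:=x_0,\qquad X_{k+1}:=\alpha_kx_0+(1-\alpha_k)\mathcal TX_k.$$

**Lemma 3.1.** *The mapping $\mathcal T\colon\mathcal H\to\mathcal H$ is nonexpansive. If $X$ has law $\mu$, then $\mathcal TX$ has law $\mu\mathcal P$. Moreover, $x_k=X_k\circ\vartheta^k$ for all $k$.*

*Proof.* The first assertion follows from (A1), the bound $\|S_{-1}(0)\|\le B$, and stationarity. The second holds because $S_{-1}$ is independent of $X\circ\vartheta^{-1}$. The third follows by induction from $(\mathcal TX)\circ\vartheta^{k+1}=S_k(X\circ\vartheta^k)$. ∎

The residual vanishes even when $(X_k)$ is unbounded.

**Lemma 3.2.** $\|X_k-\mathcal TX_k\|_{\mathcal H}\to0$.

*Proof.* Fix $x^\star\in\mathrm{Fix}(T)$ and put $e_k:=\mathbb E\|x_k-x^\star\|^2$. Convexity and (6) give $e_{k+1}\le\alpha_ke_0+(1-\alpha_k)(e_k+\sigma^2)$. By (4) and induction, $e_k+\sigma^2\le e_0+\sigma^2/\alpha_k$. Using (6) again,
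$$\|\mathcal TX_k-x_0\|_{\mathcal H}\le C/\sqrt{\alpha_k},\qquad C:=2\sqrt{e_0}+\sigma.$$
The identity
$$X_{k+1}-X_k=(1-\alpha_k)(\mathcal TX_k-\mathcal TX_{k-1})+(\alpha_{k-1}-\alpha_k)(\mathcal TX_{k-1}-x_0)$$
therefore implies
$$\|X_{k+1}-X_k\|_{\mathcal H}\le(1-\alpha_k)\|X_k-X_{k-1}\|_{\mathcal H}+2C(\sqrt{\alpha_{k-1}}-\sqrt{\alpha_k}).$$
The last terms are summable and $\sum\alpha_k=\infty$, so $\|X_{k+1}-X_k\|_{\mathcal H}\to0$. Finally, $\|X_{k+1}-\mathcal TX_k\|_{\mathcal H}\le C\sqrt{\alpha_k}\to0$. ∎

**Theorem 3.1.** *Let $(x_k)$ be generated by Algorithm 1 for Problem 2.1.*

*(i) If $\mathcal I_b\neq\emptyset$, then $\mathbb E\|x_k-z_k\|^p\to0$ for every $p\in[1,\infty)$. In particular, the law of $x_k$ converges to $\pi^\star$ in every Wasserstein distance $W_p$.*

*(ii) If $\mathcal I_b=\emptyset$, then $\Pr(\|x_k\|\le R)\to0$ for every $R>0$.*

*Proof.* (i) By Proposition 2.2, $z_0\in\mathcal H$, and by construction $\mathcal Tz_0=z_0$. Every $X\in\mathrm{Fix}(\mathcal T)$ has an invariant law by Lemma 3.1. Thus
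$$\|X-x_0\|_{\mathcal H}^2\ge2F(\pi^\star)=\|z_0-x_0\|_{\mathcal H}^2,$$
which means that $z_0=P_{\mathrm{Fix}(\mathcal T)}(x_0)$. By (F4) and Lemma 3.1,
$$\mathbb Er_k^2=\|X_k-z_0\|_{\mathcal H}^2\to0.$$
By (14) and induction, $\|r_k\|_{L^p}\le\|x_0-z_0\|_{L^p}$ for every $p$, and this bound is finite by (10). Interpolation gives convergence in every $L^p$.

(ii) Let $\mu_k$ be the law of $x_k$, and suppose that a subsequence $(\mu_{k_i})$ converges vaguely to a measure $\mu$. For Lipschitz $g\ge0$ with compact support, Lemmas 3.1 and 3.2 give
$$\int g\,d\mu=\lim_{i\to\infty}\int\mathcal Pg\,d\mu_{k_i}\ge\int\mathcal Pg\,d\mu.$$
The inequality holds because $\mathcal Pg$ is continuous and nonnegative. Hence $\mu\mathcal P\le\mu$. The two measures have the same finite mass, so they are equal. Since $\mathcal I_b=\emptyset$, it follows that $\mu=0$. Every vague cluster point of $(\mu_k)$ is thus zero, which proves (ii). ∎

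Part (i) uses only (A1). Theorem 3.1 also covers batch sizes that equal $b$ from some time $k_0$ onward. Indeed, the distance between two runs using the same mappings after $k_0$ shrinks at least by the factor $\prod_{j=k_0}^{k-1}(1-\alpha_j)\to0$.

There is also a residual rate. For $\alpha_k=1/(k+2)$, Lieder [16, Theorem 2.1] proved that Halpern iterates in a Hilbert space satisfy $\|X_k-\mathcal TX_k\|\le2\|X_0-X\|/(k+1)$ for every fixed point $X$. In case (i), this gives
$$W_2(\mu_k,\mu_k\mathcal P)\le\frac{2\sqrt{2F(\pi^\star)}}{k+1}.$$

### 3.2 Almost-sure convergence

Assume that $\mathcal I_b\ne\emptyset$. We first bound the area under the high excursions of $(z_k)$.

**Lemma 3.3.** *There are constants $C,\kappa>0$ such that, almost surely, for all sufficiently large $K$, all $k\in[0:K-1]$, and all integers $L\ge1$,*
$$\sum_{j=k}^{K-1}(\|z_{j+1}\|-L)_+\le Ce^{-\kappa L}(K-k)+C\log^2K.$$

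*Proof.* Use (10) for $\pi^\star$. Define $\kappa_1>0$ by $e^{-\kappa_1}=(1+\rho)/2$, and put $C_1:=1+\int V\,d\pi^\star$.

For an integer $l\ge1$, let $U:=1+e^{-\kappa l}V$. The ratio $(1+\rho t)/(1+t)$ is at most $1$ for $t\ge0$ and at most $e^{-\kappa_1}$ for $t\ge1$. Hence, on the support of $\pi^\star$,
$$\mathcal P^mU(x)\le\big(1+\rho e^{-\kappa l}V(x)\big)\big(1+C_0e^{-\kappa l}\big)\le U(x)\exp\big(C_0e^{-\kappa l}-\kappa_1\mathbf 1_{\{\|x\|\ge l\}}\big).$$
For each $j$, the sequence
$$U(z_{j+mN})\exp\Big(\sum_{i<N}\big(\kappa_1\mathbf 1_{\{\|z_{j+mi}\|\ge l\}}-C_0e^{-\kappa l}\big)\Big)\qquad(N\ge0)$$
is therefore a supermartingale with mean at most $C_1$.

Let $N_l$ count the $j\in[k+1:K]$ with $\|z_j\|\ge l$. Splitting these indices into residue classes modulo $m$, and using $U\ge1$ and Hölder's inequality, we get
$$\mathbb E\exp(\kappa_1N_l/m)\le C_1\exp\big(C_0e^{-\kappa l}(K-k)\big).$$
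Thus, outside an event of probability at most $C_1K^{-4}$,
$$N_l\le\frac m{\kappa_1}\big(C_0e^{-\kappa l}(K-k)+4\log K\big).\tag{15}$$
In addition, $\Pr(\max_{1\le j\le K}\|z_j\|\ge3\kappa^{-1}\log K)\le C_1K^{-2}$.

Take a union bound over $k<K$ and $l\le K$, and apply the Borel–Cantelli lemma. Almost surely, for all large $K$ and all $k<K$, inequality (15) holds for $l\le K$, and $N_l=0$ for $l\ge3\kappa^{-1}\log K$. The sum in the lemma is at most $\sum_{l\ge L}N_l$, so summing (15) finishes the proof. ∎

Call $[k:K-1]$, where $K>k$, a *window* if $\sum_{j=k}^{K-1}\alpha_j\le2$. For a real sequence $(h_j)$, define
$$\Lambda(h_j):=\limsup_{k\to\infty}\ \max\Big\{\sum_{j=k}^{K-1}\alpha_jh_j\ :\ [k:K-1]\text{ is a window}\Big\}.$$

**Lemma 3.4.** *Suppose that $\alpha_k\log^2k\to0$, and let $\epsilon,C\ge0$. If*
$$\sum_{j=k}^{K-1}h_j\le\epsilon(K-k)+C\log^2K$$
*for all sufficiently large $k$ and all $K>k$, then $\Lambda(h_j)\le2\epsilon$.*

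*Proof.* Fix $\delta>0$. Since $K\le k(K-k+1)$ for $k\ge1$, there is a constant $C_\delta\ge0$ such that
$$C\log^2K\le2C\log^2k+\delta(K-k)+C_\delta.$$
All partial sums of $h_j-\epsilon-\delta$ starting at a large $k$ are thus at most $2C\log^2k+C_\delta$. As $(\alpha_j)$ is nonincreasing, summation by parts gives
$$\sum_{j=k}^{K-1}\alpha_j(h_j-\epsilon-\delta)\le\alpha_k(2C\log^2k+C_\delta)\to0.$$
Hence $\Lambda(h_j)\le2(\epsilon+\delta)$, and $\delta$ is arbitrary. ∎

These two lemmas lead to the exact step size condition.

**Theorem 3.2.** *Let $(\alpha_k)$ satisfy (4), and fix $b\ge1$.*

*(i) If $\alpha_k\log^2k\to0$, then $\|x_k-z_k\|\to0$ almost surely for every instance of Problem 2.1 with $\mathcal I_b\ne\emptyset$.*

*(ii) Otherwise, there is an instance with $d=1$, two averaged mappings, and $\mathcal I_b\neq\emptyset$ for which $\limsup_k|x_k-z_k|>0$ almost surely.*

*Proof of (i).* Put $w_j:=(z_j,x_j)$ and $\hat w_{j+1}:=(S_jz_j,S_jx_j)$.

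*Step 1: averages over windows.* By Lemmas 3.3 and 3.4, almost surely,
$$\Lambda\big((\|z_{j+1}\|-L)_+\big)\le2Ce^{-\kappa L}\qquad(L=1,2,\dots).\tag{16}$$

For a compactly supported Lipschitz function $g$ on $\mathbb R^{2d}$, write
$$(g-\mathcal Qg)(w_j)=[g(w_j)-g(w_{j+1})]+[g(w_{j+1})-g(\hat w_{j+1})]+[g(\hat w_{j+1})-\mathcal Qg(w_j)].$$
The first bracket telescopes. The second vanishes unless $x_{j+1}$ or $S_jx_j$ lies in a fixed ball. It is $O(\alpha_j)$ because, for large $j$,
$$\|x_{j+1}-S_jx_j\|=\alpha_j\|S_jx_j-x_0\|=\frac{\alpha_j}{1-\alpha_j}\|x_{j+1}-x_0\|.$$

The third bracket is a martingale difference bounded by $2\|g\|_\infty$. Apply the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. Almost surely, for all large $K$ and all $k<K$, its sum over $[k+1:K]$ has absolute value at most $5\|g\|_\infty\sqrt{(K-k)\log K}$. For every $\epsilon>0$, this is at most $\epsilon(K-k)+C_\epsilon\log K$. Lemma 3.4 therefore gives, almost surely,
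$$\Lambda\big(\pm(g-\mathcal Qg)(w_{j+1})\big)\le0.\tag{17}$$

Choose a countable family of such $g$ that is uniformly dense in $C_0(\mathbb R^{2d})$. Fix an outcome for which (16) holds, (17) holds for this family, and every $z_j$ lies in the support of $\pi^\star$.

*Step 2: boundedness.* Partition the nonnegative integers into consecutive windows $[k_i:k_{i+1}-1]$, on each of which the step sizes sum to at least $1$. By (16), the sums of $\alpha_j\|x_0-z_{j+1}\|$ over these windows are bounded by some $H<\infty$. By (14),
$$r_{k_{i+1}}\le e^{-1}r_{k_i}+H,\qquad r_k\le r_{k_i}+H\quad(k_i\le k\le k_{i+1}).$$
Hence $\bar r:=\sup_kr_k<\infty$.

*Step 3: the variational inequality.* Put $\beta_j:=\langle x_0-z_{j+1},x_{j+1}-z_{j+1}\rangle$. We claim that $\Lambda(\beta_j)\le0$. Choose windows $I_i$, with left endpoints tending to infinity, along which $\sum_{j\in I_i}\alpha_j\beta_j\to\Lambda(\beta_j)$. Define
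$$\gamma_i:=\sum_{j\in I_i}\alpha_j\delta_{w_{j+1}}.$$
These measures have mass at most $2$ and are carried by $\{(z,y):\|y-z\|\le\bar r\}$. By (16),
$$\limsup_{i\to\infty}\int_{\{\|z\|\ge2L\}}\|z\|\,d\gamma_i\le4Ce^{-\kappa L}.$$
They are therefore tight, and $\langle x_0-z,y-z\rangle$ is uniformly integrable with respect to them. A subsequence converges weakly to a finite measure $\gamma$, and
$$\Lambda(\beta_j)=\int\langle x_0-z,y-z\rangle\,d\gamma.$$
By (17), $\gamma\mathcal Q=\gamma$. If $\gamma=0$, the claim holds. Otherwise, the normalized first marginal of $\gamma$ is invariant and carried by the support of $\pi^\star$. It equals $\pi^\star$ by Lemma 2.1(ii), and (12) proves the claim.

*Step 4: conclusion.* Applying $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ to (13) gives $r_{j+1}^2\le(1-\alpha_j)r_j^2+2\alpha_j\beta_j$. For a window $[k:K-1]$, it follows that
$$r_K^2\le r_k^2\prod_{j=k}^{K-1}(1-\alpha_j)+2\sum_{j=k}^{K-1}\omega_j\alpha_j\beta_j,\qquad\omega_j:=\prod_{i=j+1}^{K-1}(1-\alpha_i).$$
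The weights $\omega_j$ are nonnegative and nondecreasing, and $\omega_{K-1}=1$. The last sum is thus a convex combination of the sums $\sum_{j=k'}^{K-1}\alpha_j\beta_j$ with $k\le k'<K$. By Step 3, it is at most some $\epsilon_k\ge0$ that is independent of $K$ and tends to $0$. Consequently,
$$r_{k_{i+1}}^2\le e^{-1}r_{k_i}^2+2\epsilon_{k_i},\qquad r_k^2\le r_{k_i}^2+2\epsilon_{k_i}\quad(k_i\le k\le k_{i+1}).$$
This proves that $r_k\to0$. ∎

*Proof of (ii).* Take $x_0=0$ and
$$T_1(x)=(x+1)_+,\qquad T_2(x)=(x-1)_+,\qquad\Pr(\xi=1)=\tfrac13.\tag{18}$$
Both mappings are averaged, $|T_1-T_2|\le2$, and $\mathrm{Fix}(T)=\{1/2\}$. Hence (A1)–(A3) hold, and $\mathcal I_b\ne\emptyset$ by Proposition 2.1. Both $x_k$ and $z_k$ are nonnegative.

There are $\epsilon>0$ and infinitely many $K$ with $\alpha_K\ge\epsilon/\log^2K$. For such $K$, put $\ell:=\lfloor\log K/(2b\log3)\rfloor$. The probability that $\ell$ given consecutive batches contain only the index $1$ is $3^{-b\ell}\ge K^{-1/2}$. For large $K$, the interval $[K/2,K)$ contains at least $K/(3\ell)$ disjoint blocks of length $\ell$. It thus contains such a run with probability tending to $1$. Almost surely, this happens for infinitely many of these $K$.

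During a run starting at time $k$, we have $z_{k+i}\ge i$ and
$$(z_{j+1}-x_{j+1})-(z_j-x_j)=\alpha_j(x_j+1).$$
If $|z_j-x_j|\le1$ throughout the run, then $x_{k+i}+1\ge i$. The difference $z_j-x_j$ then increases over the run by at least $\alpha_K\ell(\ell-1)/2$, which exceeds a constant $c>0$ for large $K$. Hence $\limsup_j|x_j-z_j|\ge\min\{1,c/2\}$ almost surely. ∎

The step sizes $\alpha_k=(k+1)^{-a}$, $a\in(0,1]$, considered in [11] all satisfy the condition in (i). In example (18), we also have $\pi^\star([\ell,\infty))\ge3^{-b\ell}$ for every integer $\ell\ge1$, so the exponential order in Theorem 2.1 is optimal.

### 3.3 Form of the limit

For averaged mappings, the algorithm still computes a metric projection, up to additive noise whose law does not depend on $x_0$. The fact that ergodic laws are translates of one another in this case is due to Hermer, Luke, and Sturm [10].

**Corollary 3.1.** *Suppose that every $T_i$ is averaged and $\mathcal I_b\neq\emptyset$. Then there are a closed convex set $C_b$ and a law $\nu_b$ of mean zero, both independent of $x_0$, such that $\pi^\star$ is the translate of $\nu_b$ by $P_{C_b}(x_0)$.*

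*Proof.* Let $C_b$ be the convex set of means of invariant laws with finite second moment. Let $\mu$ be such a law, and let $(z,y)$ be a $\mathcal Q$-invariant coupling of $\pi^\star$ and $\mu$.

Every $s\in\mathcal S$ is averaged, so (11) and strict convexity give $Sy-Sz=y-z$. The law of $z$ conditioned on any event $\{y-z\in A\}$ of positive probability is therefore invariant. By Lemma 2.1(ii), it equals $\pi^\star$. Thus $z$ and $y-z$ are independent, and (12) becomes
$$\langle x_0-\mathbb Ez,\mathbb Ey-\mathbb Ez\rangle\le0.$$
Hence $\mathbb Ez$ is the point of $C_b$ nearest to $x_0$. Since every $x_0$ has a nearest point, $C_b$ is closed.

Now let $\mu$ solve (5) for another initial point. Independence gives $\mathbb V[y]=\mathbb V[z]+\mathbb V[y-z]$. Exchanging the two initial points gives $\mathbb V[z]\ge\mathbb V[y]$. So $y-z$ is constant, and the two centered laws agree. ∎

The next corollary identifies when a constant batch size solves the original problem (1).

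**Corollary 3.2.** *Let $b\ge2$. Then $x_k\to P_{\mathrm{Fix}(T)}(x_0)$ in mean square if and only if $T_1,\dots,T_n$ have a common fixed point.*

*Proof.* If $x_k$ converges in mean square to a point, then the Dirac law at that point is invariant by Theorem 3.1. Every $T_i$ belongs to $\mathcal S$ and therefore fixes the point.

Conversely, let $w$ be a common fixed point. Since $\|T_ix-w\|\le\|x-w\|$, strict convexity gives $\mathrm{Fix}(T)=\bigcap_i\mathrm{Fix}(T_i)$. Apply (11) to $\pi^\star\otimes\delta_w$ and the mappings $\frac1bT_i+\frac{b-1}bT_j\in\mathcal S$. By strict convexity, $T_iz=T_jz$ for $\pi^\star$-almost every $z$.

Hence $z_k=T^kz_0$ is independent of $x_k$, and $\mathbb V[z_0]=\mathbb V[z_k]\le\mathbb Er_k^2\to0$. So $\pi^\star$ is a Dirac law at a common fixed point. By (5), this point is $P_{\mathrm{Fix}(T)}(x_0)$. ∎

## 4 Examples

**The initial point can be forgotten for every batch size.** Let $T_{1,2}(x)=P_{[-1,1]}(x)\pm1$ on $\mathbb R$ with equal probabilities. Then $\mathrm{Fix}(T)=[-1,1]$, so the solution of (1) is $P_{[-1,1]}(x_0)$.

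Since $T_1^3\equiv2$, any two trajectories of (3) merge almost surely. The invariant law is therefore unique, and hence symmetric. Thus $C_b=\{0\}$ for every $b$, and $\mathbb Ex_k\to0$ for every $x_0$. A large constant batch need not approximate the result of an increasing one.

**Batch sizes one and two can behave differently.** Let $T_{1,2}(x)=\pm\min\{|x|,1\}$, $\Pr(\xi=1)=3/4$, and $x_0=1$. Then $\mathrm{Fix}(T)=\{0\}$, and $0$ is a common fixed point. For $b\ge2$, Corollary 3.2 gives $x_k\to0$ in mean square.

For $b=1$, the invariant laws are those of $\varepsilon Y$, where $Y$ takes values in $[0,1]$ and $\varepsilon$ is an independent sign with mean $1/2$. Here $2F=\mathbb E[Y^2-Y+1]$, which is minimized by $Y=1/2$. Therefore
$$\pi^\star=\tfrac34\delta_{1/2}+\tfrac14\delta_{-1/2}.$$
The iterates miss the common fixed point, so the condition $b\ge2$ in Corollary 3.2 is necessary.

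## 5 Conclusion and Future Work

With a constant batch size, the mini-batch stochastic Halpern algorithm keeps the objective $f_0$ and replaces the constraint set $\mathrm{Fix}(T)$ by the set of invariant laws. It solves this new problem whenever the problem is feasible, and it escapes to infinity in probability otherwise. Among step sizes satisfying (4), the exact condition that guarantees almost-sure tracking is $\alpha_k=o(1/\log^2k)$.

The proof of Lemma 2.2 uses compactness, so it gives no explicit constants and does not extend directly to infinite dimensions. Quantitative versions for specific classes of mappings are left open, as is the case of infinitely many mappings with heavy-tailed noise.
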